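# Coordinatewise event-triggering removes the delay limit of fixed-gain distributed strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article asks whether the delay tolerance of the proportional-integral algorithm for distributed optimization can be enlarged by changing only its triggering instants. The graph is undirected and connected, the costs are smooth and strongly convex, and the states are scalar or are triggered coordinate by coordinate. For any bounds on the constant delay and on the initial data, a local rule with a common clock gives exponential convergence and a positive minimum inter-event time. With finitely many one-bit restart flags, a single rule works for all constant delays, all such costs and all initial data. Two converses are proved for unit quadratic costs. Synchronous events cannot improve on the delay margin of continuous communication if the dimension is at least two or the largest Laplacian eigenvalue is multiple. For two agents with an uncertain edge weight, state-independent schedules cannot tolerate arbitrarily large delays.

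**Keywords:** multi-agent systems; event-triggered control; distributed optimization; delay margin

## 1. Introduction

In a distributed optimization problem (DOP), the agents of a network minimize a sum of private costs by exchanging states with their neighbors. The proportional-integral (PI) algorithm of [1] is a standard continuous-time solution, and event-triggering is a standard way to reduce its communication [1, 2].

Time delay has mainly been treated in two ways. The first keeps the control law and estimates the admissible delay. This was done for optimization in [3] and for event-triggered consensus in [4, 5]. The second adapts the control law. In [6], a scattering transformation was inserted in every link to handle unknown constant delays. In [7], a parameter of a sampled consensus law was chosen according to the delay.

Tang, Zhu and Pu [8] studied the PI algorithm with a delayed coupling and an exponentially decaying threshold. Their coupling gains are fixed at one, while their Lyapunov functional has the form used for delay-independent stability. This combination suggests a question. *If the gains, the transmitted variable and the zero-order hold are all kept, can the triggering instants alone make the algorithm converge for every delay?*

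Sampling makes the information older, so a negative answer might be expected. For smooth strongly convex costs on a connected undirected graph, the answer is positive when the states are scalar, as in the proof in [8], or when each coordinate has its own events. The contributions are as follows.

(i) Given a delay bound $\tau\ge2$ and a bound on the initial data, a rule using only the agent's own state and a common clock gives convergence at a rate of order at least $1/(\tau\ln^2\tau)$. The minimum inter-event time is independent of $\tau$ (Theorem 1).

(ii) With finitely many one-bit flags, no bound on the delay, the curvature or the initial data has to be known (Theorem 2).

(iii) For unit quadratic costs, the best delay margin over all synchronous rules is exactly that of continuous communication, provided the dimension is at least two or the largest Laplacian eigenvalue is multiple (Theorem 3).

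(iv) For two agents with these costs and a delay above 256, every state-independent schedule diverges for some edge weight in $[1/2,1]$ (Theorem 4).

Compared with [3–5, 8], there is no upper limit on the delay. Compared with [6, 7], the control law is untouched. Event-based sampling is known to improve performance over periodic sampling [9], but to our knowledge a separation between finite and infinite delay margins is new.

Several ingredients have precedents. Delayed relays with adapted amplitude were studied in [10], where the controller sets the amplitude directly. Here an agent can only send a value that its state actually takes, and the point around which to switch is unknown. Lemma 2 is an inexact generalized conditional gradient step [11]. The restarts follow the idea of switching adaptive control [12]. The determinant in Theorem 3 is motivated by the positivity theory of [13].

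Section 2 states the problem. Section 3 contains the rule and the proofs. Section 4 gives two examples, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $x^l$ is coordinate $l$ of $x$, and $|F|$ is the Lebesgue measure of a set $F$. Differential relations hold almost everywhere.

## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal G$ be a graph on $\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}$, Laplacian $L$ and largest Laplacian eigenvalue $\lambda_N$.

**Assumption 1:** $\mathcal G$ is undirected and connected, and its edge weights lie in $[\underline a,1]$ for a known $\underline a>0$.

The setting of [8] is $\underline a=1$. Agent 1 is called the *anchor*, and the others are *followers*. Let $k_i$ be the number of hops from $i$ to 1. Put $\Gamma=2N/\underline a$, $h_i=\Gamma^N-\Gamma^{N-k_i}$ and $H=\max_i h_i$. Then

$$h_1=0,\qquad h_i\ge2,\qquad \sum_j a_{ij}(h_i-h_j)\ge2\qquad(i\ge2).\tag{2.1}$$

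Indeed, a neighbor closer to the anchor contributes at least $(2N-1)\Gamma^{N-k_i}$ to the sum, and every other neighbor contributes at least $-\Gamma^{N-k_i}$.

### 2.2. Problem formulation

**Assumption 2:** Each cost $f_i:\mathbb R^n\to\mathbb R$ is $C^2$, and $\omega I\le\nabla^2f_i\le\ell I$ with $\omega>0$.

Fix any gain $\mu>0$. Write $\phi_i=\mu f_i$, $m=\mu\omega$, $M=\mu\ell$ and $\Phi=\sum_i\phi_i$. The DOP is to find the minimizer $x^*$ of $\Phi$. Put $v_i^*=-\nabla\phi_i(x^*)$. The closed loop of [8, Eq (3.4)] is

$$\begin{cases}\dot x_i(t)=-z_i(t-\wp)-\nabla\phi_i(x_i(t))-v_i(t),\\ \dot v_i(t)=z_i(t-\wp),\end{cases}\qquad z_i=\sum_j a_{ij}(\hat x_i-\hat x_j).\tag{2.2}$$

Here $\wp\ge0$ is a constant delay, and $\hat x_i^l(t)$ is the value of $x_i^l$ at its latest event. The measurement error is $e_i=\hat x_i-x_i$. For $n\ge2$, different coordinates may have different events, whereas [8] sends the whole vector.

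The *initial data* are $x(0)$, $v(0)$ with $\sum_iv_i(0)=0$, and a bounded piecewise constant history of $\hat x$ on $[-\wp,0)$. All agents broadcast at time 0. The data have *size at most $R$* if all $x_i(0)$ and all history values $\hat x_i$ are within $R$ of $x^*$, and $\|v_i(0)-v_i^*\|\le R$ for all $i$. Note that $\sum_iv_i(t)=0$ for all $t\ge0$.

**Remark 1:** Every coordinate of $\hat x(t)$, $t\ge0$, is a past value of that coordinate of $x$. By Gronwall's inequality, the data at time $t$ therefore have size at most $C_0Re^{C_0t}$, with $C_0$ independent of the triggering instants.

## 3. Main results

Let $r_0,\gamma,T,D>0$, $\rho\in(0,1)$ and $\alpha\in(0,1/2]$. Time is divided into cycles $[kT,(k+1)T)$, $k\ge0$. In cycle $k$, set

$$r_k=r_0\rho^k,\qquad \delta(t)=r_ke^{-\gamma(t-kT)}.$$

**Follower rule.** Each coordinate has a sign $s_i^l$, which is reset to 0 at time $kT$. An event occurs as soon as

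$$|e_i^l|\ge h_i\delta\quad\text{if }s_i^l=0,\qquad\quad s_i^le_i^l\ge2h_i\delta\quad\text{if }s_i^l\ne0.\tag{3.1}$$

At an event, $s_i^l$ becomes the sign of the jump of $\hat x_i^l$.

**Anchor rule.** Let $q$ be the value of $\hat x_1$ on entering cycle $k$. Put

$$b^l=\begin{cases}x_1^l(kT)-q^l,&|x_1^l(kT)-q^l|\ge Dr_k,\\0,&\text{otherwise,}\end{cases}\qquad p=q+\alpha b.\tag{3.2}$$

If $b^l\ne0$, coordinate $l$ is broadcast at $kT$, and once more at the first time in the cycle when $x_1^l=p^l$. The anchor has no other events.

**Remark 2:** The threshold in (3.1) is one-sided, so the jumps of a follower alternate in sign within a cycle. The overshoot caused by the delay is never reported. Zeno-behavior is impossible, because the thresholds are bounded below in each cycle and the velocities are locally bounded by Remark 1.

The parameters are fixed in the following order:

$$\eta=\frac1{8N},\quad \nu=N\sqrt n(H+1),\quad D=\frac{2(\nu+1)(1+M/m)}{\underline a},\quad E=MD\sqrt n+N(M+1),$$

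$$K=\frac{4E^2M^2}{m^3},\quad B=\frac{\sqrt{2NMK}+E}{m},\quad \alpha=\min\Big\{\frac m{2NM},\frac\eta B\Big\},\quad \rho^2=1-\frac{\alpha m^2}{2M^2}.$$

For a delay bound $\tau\ge\max\{2,\wp\}$ and a number $\varepsilon\in(0,1/2]$, let

$$\gamma=\frac{\varepsilon}{\tau\ln(\tau/\varepsilon)},\qquad T=\frac{\tau\ln^2(\tau/\varepsilon)}{\varepsilon}.$$

Then

$$\gamma\tau(1+\gamma T)\le2\varepsilon,\qquad \tau e^{-\gamma T}=\varepsilon,\qquad T\ge\tau/\varepsilon.\tag{3.3}$$

Below, $C,C_1,C_2,\dots$ are positive constants depending only on $(\mathcal G,\underline a,n,m,M)$, and not on the particular weights or costs. The value of $C$ may change from line to line.

Define the residual $\chi_i$ and the point $\xi_i$ by

$$\chi_i=\nabla\phi_i(x_i)+v_i,\qquad \nabla\phi_i(\xi_i(t))=-v_i(t)-\int_{t-\wp}^tz_i(s)\,ds.$$

Thus $\xi_i$ is where agent $i$ would come to rest if it received only the input already in transit.

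**Lemma 1:** Let $0\le\sigma\le\min\{m/2,1/\tau\}$. Suppose that $\|\chi_i(0)\|\le U$ and $\|z_i(t)\|\le Ue^{-\sigma t}$ on $[-\wp,t_1)$. Then, on $[0,t_1)$,

$$\|\chi_i\|+\|\dot x_i\|\le CUe^{-\sigma t},\qquad \|x_i-\xi_i\|\le C\tau Ue^{-\sigma t}.$$

**Proof:** By (2.2), $\dot x_i=-\chi_i-z_i(t-\wp)$ and

$$\dot\chi_i=-\nabla^2\phi_i(x_i)\chi_i+(I-\nabla^2\phi_i(x_i))z_i(t-\wp).$$

Hence $\frac d{dt}\|\chi_i\|\le-m\|\chi_i\|+(M+1)Ue^{1-\sigma t}$, which gives the first bound. The second follows from $m\|x_i-\xi_i\|\le\|\chi_i\|+\int_{t-\wp}^t\|z_i\|$. ∎

**Definition 1:** The network is *$r$-settled* on entering a cycle if, with $q=\hat x_1$:

(a) $\Phi(q)-\Phi(x^*)\le Kr^2$;

(b) for all $i$, $\|\chi_i\|\le r$, and $\|z_i\|\le r$ during the preceding $\wp$ time units;

(c) for all $i\ge2$, $\|x_i-q\|\le\eta r$ and $\|\hat x_i-q\|\le\eta r$.

**Lemma 2:** If the network enters cycle $k$ in an $r$-settled state with $r=r_k$, then

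$$\|b\|\le Br,\qquad\|p-q\|\le\eta r,\qquad\Phi(p)-\Phi(x^*)\le K\rho^2r^2.$$

**Proof:** Since $\sum_iv_i=0$, one has $\nabla\Phi(q)=\sum_i(\nabla\phi_i(q)-\nabla\phi_i(x_i))+\sum_i\chi_i$. Also $\|x_1-q-b\|\le D\sqrt n\,r$. With $u=\nabla\phi_1(q)-\nabla\phi_1(q+b)$, it follows that

$$\|\nabla\Phi(q)-u\|\le Er,\qquad u^Tb\le-m\|b\|^2,\qquad m\|b\|\le\|u\|\le M\|b\|.$$

Put $\Delta=\Phi(q)-\Phi(x^*)$. Then $2Nm\Delta\le\|\nabla\Phi(q)\|^2\le2NM\Delta$. The upper bound gives $\|b\|\le Br$, and hence $\|p-q\|\le\eta r$. The lower bound gives $2m\Delta\le M^2\|b\|^2+E^2r^2$. Therefore

$$\begin{aligned}\Phi(p)-\Phi(x^*)&\le\Delta-\alpha m\|b\|^2+\alpha Er\|b\|+\tfrac12NM\alpha^2\|b\|^2\\&\le\Delta-\tfrac12\alpha m\|b\|^2+\alpha E^2r^2/m\\&\le(1-\alpha m^2/M^2)\Delta+2\alpha E^2r^2/m\le K\rho^2r^2.\qquad∎\end{aligned}$$

The followers are not told the new point $p$. The next lemma shows that the coupling brings them to it.

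**Lemma 3:** There is $\varepsilon>0$, depending only on $(\mathcal G,\underline a,n,m,M)$, with the following property. If the network enters cycle $k$ in an $r_k$-settled state, then it enters cycle $k+1$ in an $r_{k+1}$-settled state. During cycle $k$,

$$\|x_i-x^*\|+\|v_i-v_i^*\|\le C\tau r_k,\qquad\|\dot x_i\|\le C\delta\tag{3.4}$$

for all $i$, and the anchor has no event in the last unit of time.

**Proof:** Shift time and rescale space, replacing $\phi_i(x)$ by $r_k^{-2}\phi_i(r_kx)$. The cycle becomes $[0,T)$ and $\delta=e^{-\gamma t}$. The constants in this proof do not depend on $\varepsilon$, which is decreased finitely many times. Define

$$w_i=\nabla\phi_i(p)-\nabla\phi_i(\xi_i),\qquad V_i=\phi_i(p)-\phi_i(\xi_i)-\nabla\phi_i(\xi_i)^T(p-\xi_i).$$

The delay disappears from their derivatives:

$$\dot w_i=z_i(t),\qquad\dot V_i=-(\xi_i-p)^Tz_i(t).\tag{3.5}$$

Moreover, $m\|\xi_i-p\|\le\|w_i\|\le M\|\xi_i-p\|$ and $m\|\xi_i-p\|^2\le2V_i\le M\|\xi_i-p\|^2$.

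*Step 1: Each follower acts as a relay.* For $i\ge2$ put $c_i=\hat x_i-h_i\delta s_i$. Initially $|e_i^l|\le2\eta<h_i$, so every event in (3.1) occurs with equality. The jumps of $\hat x_i$ and $h_i\delta s_i$ therefore cancel. Thus $c_i$ is continuous, and $\dot c_i=\gamma(\hat x_i-c_i)$. The normalized offset $y_i=(c_i-p)/\delta$ satisfies

$$\hat x_i-p=\delta(h_is_i+y_i),\qquad\dot y_i=\gamma(\hat x_i-p)/\delta,\qquad\|y_i(0)\|\le2\eta.\tag{3.6}$$

Let $t^*\le T$ be maximal such that $\|y_i\|\le4\eta$ on $[0,t^*)$ for all followers. Until the end of Step 4, all times are less than $t^*$. By (3.6),

$$|\hat x_i^l-p^l|\le(h_i+4\eta)\delta\qquad(i\ge2).\tag{3.7}$$

By (3.1), $s_i^l\in\{0,-1\}$ implies $x_i^l-c_i^l<h_i\delta$, and $s_i^l\in\{0,1\}$ implies $x_i^l-c_i^l>-h_i\delta$. Consequently,

$$|x_i^l-p^l|\ge(H+1)\delta\quad\Longrightarrow\quad s_i^l=\operatorname{sign}(x_i^l-p^l).\tag{3.8}$$

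*Step 2: The anchor's broadcast value reaches $p$ in time $O(\tau)$.* Call an anchor coordinate *waiting* from its first event until its second. A waiting coordinate has $\hat x_1^l-p^l=(1-\alpha)b^l$, and $x_1^l-p^l$ has the same sign. Every other coordinate has $\hat x_1^l=p^l$. Hence

$$\|\hat x_1-p\|\le B,\qquad(x_1-p)^T(\hat x_1-p)\ge0.$$

With (3.7), this gives $\|z_i\|\le C$ for all $i$. Lemma 1 with $\sigma=0$ yields $\|x_i-\xi_i\|\le C\tau$. Since $\|x_i(0)-p\|\le C$, also $\|\xi_i(0)-p\|\le C\tau$.

Write $z_1=d_1(\hat x_1-p)+\zeta$, where $d_1=\sum_ja_{1j}\ge\underline a$. By (3.7), $\|\zeta\|\le\nu$. Then (3.5) gives

$$\dot V_1\le d_1B\|x_1-\xi_1\|+\nu\|\xi_1-p\|\le C_1\tau+\nu\|\xi_1-p\|.$$

The function $Y=(2V_1/m+C_1^2\tau^2)^{1/2}$ dominates both $\|\xi_1-p\|$ and $C_1\tau$, so $\dot Y\le(\nu+1)/m$. It follows that

$$\|w_1(t)\|\le C\tau+M(\nu+1)t/m.$$

If coordinate $l$ is still waiting at time $t$, then throughout $[0,t]$

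$$\operatorname{sign}(b^l)\,\dot w_1^l\ge\underline aD/2-\nu=1+M(\nu+1)/m.$$

The last two inequalities force $t<S:=C_2\tau$ for a suitable $C_2$. Thus $\hat x_1=p$ for $t\ge S$.

By (3.3), a small $\varepsilon$ ensures $\gamma\le\min\{m/2,1/\tau,1/S\}$ and $T\ge S+\tau$. Then $\|z_i(t)\|\le Ce^{-\gamma t}$ on $[-\wp,t^*)$, and Lemma 1 gives, for all $i$,

$$\|z_i\|+\|\chi_i\|+\|\dot x_i\|\le C\delta,\qquad\|x_i-\xi_i\|\le C\tau\delta.\tag{3.9}$$

*Step 3: The followers stay within $O(\tau\delta)$ of $p$.* Let $i\ge2$ and $t\ge S$, so that (3.7) also holds for the anchor. If $s_i^l\ne0$, then (2.1) and (3.6) give

$$s_i^lz_i^l\ge\delta\sum_ja_{ij}(h_i-h_j-8\eta)\ge\delta.$$

This holds whatever the signs of the neighbors are. Treat the coordinates with $|x_i^l-p^l|\ge(H+1)\delta$ by (3.8), and the others by $\|z_i\|\le C\delta$. The result is

$$(x_i-p)^Tz_i\ge\delta\|x_i-p\|-C\delta^2.$$

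By (3.5) and (3.9), $\dot V_i\le-\delta\|\xi_i-p\|+C_3\tau\delta^2$. Hence $W=V_i/\delta^2$ satisfies

$$\dot W\le2\gamma W-\sqrt{2W/M}+C_3\tau\qquad(t\ge S).\tag{3.10}$$

For $t\le S$, (3.5) gives $\|w_i\|\le C\tau$, and $\delta\ge e^{-1}$. Choose $C_4\ge C_3+2$ such that $W<MC_4^2\tau^2/2$ for these times. Take $\varepsilon$ so small that $\gamma\tau MC_4^2\le1$. At the level $W=MC_4^2\tau^2/2$, the right side of (3.10) is at most $-\tau$, so this level is never crossed. With (3.9),

$$\|w_i\|+\|x_i-p\|\le C\tau\delta\qquad(i\ge2).\tag{3.11}$$

*Step 4: The offsets stay small.* Delete the first row and column of $L$. The remaining matrix is positive definite, and its inverse $(\Pi_{ij})$ is bounded uniformly over the admissible weights. For $i\ge2$,

$$\hat x_i-p=(\hat x_1-p)+\sum_{j\ge2}\Pi_{ij}z_j.$$

By Step 2, $\int_0^t\|\hat x_1-p\|/\delta\le C\tau$. For $j\ge2$, integration by parts and (3.11) give

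$$\Big\|\int_0^t\frac{z_j}{\delta}\Big\|=\Big\|\Big[\frac{w_j}\delta\Big]_0^t-\gamma\int_0^t\frac{w_j}\delta\Big\|\le C\tau(1+\gamma T).$$

Insert these bounds in (3.6) and use (3.3). For small $\varepsilon$,

$$\|y_i(t)\|\le2\eta+C\gamma\tau(1+\gamma T)\le3\eta.$$

By continuity, $t^*=T$.

*Step 5: End of the cycle.* On entering the next cycle, $\hat x_1=p$, and Lemma 2 gives condition (a) with $r=\rho$. Since $\tau\delta(T^-)=\varepsilon$ and $\gamma\wp\le1$, the bounds (3.7), (3.9) and (3.11) show that all quantities in (b) and (c) are at most $C\varepsilon$. Take $C\varepsilon\le\eta\rho$.

Finally, $\|p-x^*\|\le C$ by Lemma 2, and

$$v_i-v_i^*=\chi_i-(\nabla\phi_i(x_i)-\nabla\phi_i(x^*)).$$

With (3.9) and (3.11), this proves (3.4) for the followers. For the anchor, use $\sum_i(v_i-v_i^*)=0$, the same identity and strong convexity. Its events all precede $S\le T-1$. ∎

From now on, $\varepsilon$ is fixed as in Lemma 3.

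**Theorem 1:** Let Assumptions 1 and 2 hold. There are $c,C,C_5>0$, depending only on $(\mathcal G,\underline a,n,m,M)$, with the following property. Given $\tau\ge2$ and $R>0$, apply the coordinatewise rule (3.1)–(3.2) with the above parameters and $r_0=C_5R$. Then, for every $\wp\in[0,\tau]$ and all initial data of size at most $R$,

$$\|x_i(t)-x^*\|+\|v_i(t)-v_i^*\|\le C\tau R\exp\Big(-\frac{ct}{\tau\ln^2\tau}\Big).$$

Consecutive events of any one coordinate of any agent are at least $c$ apart.

**Proof:** At time 0, $q=x_1(0)$ and $\hat x_i=x_i$. Also

$$\Phi(q)-\Phi(x^*)\le NMR^2/2,\quad\|\chi_i\|\le(M+1)R,\quad\|x_i-q\|\le2R,$$

and $\|z_i\|\le2NR$ on $[-\wp,0)$. So the network is $r_0$-settled if $C_5$ is large. By induction, Lemma 3 applies to every cycle. The estimate follows from (3.4), since $r_k\le r_0\rho^{t/T-1}$ in cycle $k$ and $T\le C\tau\ln^2\tau$.

Let a follower coordinate have an event at $t''$. Let $t'$ be its previous event in that cycle, or the start of the cycle if there is none. Suppose $t''-t'\le1$, so that $\delta(t'')\ge\delta(t')/2$. By (3.1), $h_i\ge2$ and $|e_i^l(t')|\le2\eta\delta(t')$, the coordinate moves by at least $\delta(t')/2$. Its speed is at most $C\delta(t')$, so $t''-t'\ge1/(2C)$.

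An anchor coordinate moves by at least $Dr_k/2$ between its two events in cycle $k$, at speed at most $Cr_k$. It has no event in the last unit of the cycle, and $b=0$ in cycle 0. This proves the last claim. ∎

The prior bounds can be removed by restarts. For $j\ge0$, let *mode $j$* be the rule of Theorem 1 tuned for the guesses

$$m=\frac1{j+2},\qquad M=\tau=j+2,\qquad R=\exp(4^j).$$

All agents start in mode 0. On entering its cycle $k$, an agent tests whether $\|e_i\|\le(B+D\sqrt n)r_k$, using the parameters of its current mode. A *flag* is a one-bit message that is passed on to all agents. At each time $2^j$, $j\ge0$, an agent takes two steps in order.

1. If it has issued or received a flag during $[2^{j-1},2^j)$, it *restarts*: it broadcasts its state and begins mode $j$ with cycle 0.
2. If it has failed a test since its latest start or restart, it issues a flag.

**Theorem 2:** Let Assumption 1 hold, and suppose that every flag reaches all agents within a bounded, possibly unknown, time. Apply the coordinatewise rule with restarts. Then, for all costs satisfying Assumption 2, all $\mu>0$, all $\wp\ge0$ and all initial data, $(x_i,v_i)\to(x^*,v_i^*)$ exponentially. Only finitely many flags are issued, and there is no Zeno-behavior.

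**Proof:** Suppose a flag is issued at time $2^{j-1}$ with $j$ large. Then all flags issued so far arrive before $2^j$, and all agents restart at $2^j$. By Remark 1, the guesses of mode $j$ are valid for large $j$. The network is then settled on entering each cycle. In a settled state $\|e_i\|\le2\eta r_k$ for the followers, and $\|e_1\|\le\|b\|+D\sqrt n\,r_k$. By Lemma 2, no test fails again.

Hence there are always finitely many flags and restarts, and Remark 2 excludes Zeno-behavior. Each agent passes every test after its last start or restart, since it would otherwise restart again. The final modes may be wrongly tuned and may differ between agents, so convergence is deduced from the tests alone.

In cycle $k$ of an agent's final mode, $\hat x_i$ moves by $O(r_k)$. For the anchor this follows from the test. For a follower coordinate, the first jump is $O(r_k)$ by the test and (3.1). Its later jumps alternate in sign and have decreasing sizes at most $2Hr_k$.

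Thus $\hat x_i$ converges exponentially, and $x_i$ has the same limit along the cycle starts. By Lemma 1 with $\sigma=0$, $\chi_i$ is bounded. So $v_i=\chi_i-\nabla\phi_i(x_i)$ is bounded along the cycle starts. Since $\dot v_i=z_i(t-\wp)$ converges, its limit is zero. By connectivity, all $\hat x_i$ have a common limit $\bar x$, and $z_i\to0$ exponentially.

Lemma 1 with a small $\sigma>0$ now shows that $\chi_i$ and $\dot x_i$ tend to zero exponentially. Hence $x_i\to\bar x$ and $v_i\to-\nabla\phi_i(\bar x)$ exponentially. Finally $\nabla\Phi(\bar x)=\lim\sum_i\chi_i=0$, so $\bar x=x^*$. ∎

The rule (3.1)–(3.2) is asynchronous and state-dependent. The next two theorems show that neither feature can be dropped in general. Both use $\phi_i(x)=\|x\|^2/2$, for which $x^*=0$ and (2.2) becomes

$$\frac d{dt}(x+v)=-(x+v),\qquad\dot x=-(L\otimes I_n)\hat x(t-\wp)-(x+v).\tag{3.12}$$

A *sampling map* is a nondecreasing function $g$ on $[0,\infty)$ with $0\le g(t)\le t$. Examples are the latest event time of any rule, and $g(t)=t$ for continuous communication. A trajectory is *synchronous* if $\hat x(t)=x(g(t))$ with one sampling map for all agents and coordinates.

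**Theorem 3:** Let Assumption 1 hold and let $\phi_i(x)=\|x\|^2/2$. Suppose that $n\ge2$ or that $\lambda_N$ is a multiple eigenvalue. If $\wp<\pi/(2\lambda_N)$, continuous communication gives $x_i\to x^*$ for all $i$ and all initial data. If $\wp\ge\pi/(2\lambda_N)$, there are initial data from which no synchronous trajectory does so.

**Proof:** In the first case, $x+v$ and $\sum_ix_i=\sum_i(x_i+v_i)$ decay exponentially. The other modes in (3.12) obey $\dot y=-\lambda y(t-\wp)$ with a decaying input. This equation is exponentially stable when $\lambda>0$ and $\lambda\wp<\pi/2$ [14], which proves the first claim.

For the second, choose orthonormal eigenvectors $u_1,u_2$ of $L\otimes I_n$ for $\lambda_N$. Their agent components sum to zero. Take $x(0)=u_1$, $v(0)=-u_1$ and $\hat x=-u_2$ on $[-\wp,0)$. Then $x+v\equiv0$, and a synchronous trajectory stays in the plane of $u_1,u_2$.

Let $y$ be its coordinate vector, rescale time by $\lambda_N$, and put $\theta=\lambda_N\wp\ge\pi/2$. Then

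$$y(t)=(1,t)\quad(0\le t\le\theta),\qquad\dot y(t)=-y(G(t))\quad(t>\theta),$$

where $G$ is nondecreasing, $G=0$ on $[0,\theta]$, and $0\le G(t)\le t-\theta$ afterwards. Put $A(s,t)=\det(y(s),y(t))$ and $\psi(u)=\sin\min\{u,\pi/2\}$. We claim that

$$A(s,t)\ge\psi(t-s)\qquad\text{whenever }G(t)\le s\le t.\tag{3.13}$$

Use induction on $\lfloor(s+t)/\theta\rfloor$. Since $A(s,s)=0$, it suffices to show $\partial_uA(s,u)\ge\psi'(u-s)$ for almost every $u\in(s,t)$.

If $u<\theta$, the derivative equals 1. This also covers the base case. If $u>\theta$, it equals $A(G(u),s)$. Here $G(s)\le G(u)\le G(t)\le s$ and $G(u)+s\le s+t-\theta$, so the induction hypothesis applies. Since $s-G(u)\ge\max\{0,\pi/2-(u-s)\}$,

$$A(G(u),s)\ge\psi(s-G(u))\ge\cos\min\{u-s,\pi/2\}=\psi'(u-s).$$

This proves (3.13). In particular, $\|y(t-\theta)\|\,\|y(t)\|\ge A(t-\theta,t)\ge1$ for all $t\ge\theta$, so $y\not\to0$. ∎

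**Remark 3:** Take $N=n=2$ and unit weight. The data above satisfy $x_2=-x_1$, so the two triggering functions of [8, Eq (3.3)] coincide and the events are synchronous. For these costs, that trigger fails whenever $\wp\ge\pi/4$, whatever its parameters are.

**Remark 4:** The sufficient condition of [8, Theorem 1] is not used here. As printed, it is infeasible. In the notation of [8], it requires $\Theta<0$ and $\hbar>\beta>0$. But for a unit vector $u$, the quadratic form of $\Theta$ at $(\omega u,u,-\mu\omega u,0,0)$ equals $\ell^2-\omega^2+\hbar+\beta>0$.

**Lemma 4** (Remez inequality [15]): If $P$ is a real polynomial of degree at most $d$, $J$ is a compact interval and $F\subset J$ has positive measure, then $\sup_J|P|\le(4|J|/|F|)^d\sup_F|P|$.

**Theorem 4:** Let $N=2$, $n=1$, $\phi_i(x)=x^2/2$, $a_{12}=a$ and $\wp>0$. Let $\hat x_i(t)=x_i(g_i(t))$, where the sampling maps $g_1,g_2$ may depend on $\wp$ but not on $a$ or the state. Take $x(0)=-v(0)=(1,-1)$ and $\hat x=x(0)$ on $[-\wp,0)$. Then the set of $a\in(0,1]$ for which $x$ is bounded has measure at most $8/\sqrt\wp$. In particular, if $\wp>256$, then $x$ is unbounded for some $a\in[1/2,1]$.

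**Proof:** By (3.12), $x=(y,-y)$, where

$$\dot y=-a\big(y(G_1(t))+y(G_2(t))\big),\qquad y(0)=1,\qquad G_i(t)=g_i(\max\{t-\wp,0\}).$$

For every real $a$, the solution is $y(t;a)=\sum_{k\ge0}(-a)^kI_k(t)$, with

$$I_0=1,\qquad I_{k+1}(t)=\int_0^t\big(I_k(G_1(s))+I_k(G_2(s))\big)\,ds.$$

The functions $I_k$ are nonnegative and nondecreasing. Let $G=\max\{G_1,G_2\}$, $t_1=0$ and $t_{k+1}=\inf\{t:G(t)>t_k\}$. Then $t_{k+1}\ge t_k+\wp$, and induction shows that $I_k(t)=0$ for $t\le t_k$. So $y(t;a)$ is a polynomial in $a$ for each $t$.

If $G$ is bounded, then $\dot y\to-aQ(a)$, where $Q(a)=\sum_iy(G_i(\infty);a)$ is a polynomial with $Q(0)=2$. Hence $y$ is unbounded for all but finitely many $a$.

Otherwise all $t_k$ are finite, and $P_k(a)=y(t_{2k+1};a)$ has degree at most $2k$. The function $Z=y(\cdot\,;-1)$ is positive and nondecreasing, and $\dot Z\ge Z(t_k)$ after time $t_{k+1}$. Thus $Z(t_{k+2})\ge\wp Z(t_k)$, and $P_k(-1)\ge\wp^k$.

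Let $F_j=\{a\in(0,1]:\sup_t|y(t;a)|\le j\}$. If $|F_j|>0$, Lemma 4 on $[-1,1]$ gives $\wp^k\le j(8/|F_j|)^{2k}$ for all $k$. Therefore $|F_j|\le8/\sqrt\wp$. The sets $F_j$ increase to the set in the statement, which completes the proof. ∎

By contrast, Theorem 1 with $\underline a=1/2$ gives one rule for all $a\in[1/2,1]$, for any prescribed delay bound.

## 4. Two examples

The first example shows the mechanism in a case that can be solved by hand. Take two scalar agents in (3.12) with unit weight and $v=-x$, and let the anchor hold the value 0. The follower obeys $\dot y=-\hat y(t-\wp)$, which is unstable under continuous sampling when $\wp>\pi/2$.

Let the follower instead broadcast whenever $y=-\hat y/2$, a simplified form of (3.1), starting from $y=\hat y=1$ with constant history. After a sample $b$ is replaced by $-b/2$, the state overshoots by $\wp|b|$. It then returns at speed $|b|/2$ over the distance $(\wp+3/4)|b|$. So the events are $3\wp+3/2$ apart, and the amplitude is halved at each of them, for every $\wp$.

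The second example is the six-agent network of [8], with scalar states, $f_i(x)=0.2(x-i)^2+i$, $\mu=0.4$ and $\lambda_N=5$. Under continuous communication, the mode of $\lambda_N$ has the characteristic equation

$$s^2+0.16s+5(s+1)e^{-\wp s}=0.$$

Its only crossing frequency solves $\Omega^2(\Omega^2+0.16^2)=25(1+\Omega^2)$, so $\Omega\approx5.093$. Stability is lost at

$$\wp=\frac{\arctan\Omega+\arctan(0.16/\Omega)}{\Omega}\approx0.277.$$

The simulation in [8] uses $\wp=0.04$. By Theorem 2, the same network with the same gains converges exponentially for every $\wp\ge0$.

## 5. Conclusions

For smooth strongly convex costs on connected undirected graphs, and with scalar or coordinatewise events, the triggering instants alone can make the fixed-gain PI algorithm tolerate any constant delay. In general, neither synchronous rules nor state-independent schedules can do this. The constants obtained here are conservative and grow quickly with the size of the network. It remains open whether asynchronous rules that always send the whole state vector can achieve the same result when $n\ge2$.
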